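\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Risk}{\mathrm{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\poly}{\mathsf{poly}}
\DeclareMathOperator{\sign}{sign}

\title{\bf Half the Radius: A Sharp Threshold for\\ Efficiently Learning Adversarially Robust Halfspaces}
\author{Claude}
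\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove tight lower bounds for learning halfspaces under $\ell_p$ perturbations when the target halfspace is perfectly accurate but has robust risk $\tau>0$ at radius $\gamma$. Robust risk $\tau+\eps$ is attainable in polynomial time at radius $\gamma/2$, even with random label noise. At any larger constant fraction of $\gamma$, the same guarantee has statistical query complexity $d^{\Theta(\log(1/\eps))}$ for $\gamma=1/\poly(d)$, and no polynomial-time learner attains it if sparse noisy parities are hard. These lower bounds hold without noise and for arbitrary hypotheses. For learners that output halfspaces we determine the whole trade-off: unless $\mathrm{NP}=\mathrm{RP}$, the optimal robust risk at radius $(1-c)\gamma$ is $\min\{\tau/(2c),1/2\}$.
\end{abstract}

\section{Introduction}

A classifier can be correct on all of its inputs and still be fragile on some of them. Adversarially robust learning counts both kinds of failure. For a distribution $\cD$ on $\R^d\times\{\pm1\}$, the \emph{robust risk} of a classifier $h$ against $\ell_p$ perturbations of radius $r$ is
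\[
\Risk_r(h;\cD)=\Pr_{(x,y)\sim\cD}\big[\exists z:\ \norm{z-x}_p\le r\ \text{ and }\ h(z)\ne y\big].
\]

Montasser, Goel, Diakonikolas and Srebro \cite{MGDS20} showed that halfspaces can be learned efficiently under this criterion in the presence of random classification noise. Their model adds one assumption to the classical noise model of \cite{AL88}: the target halfspace must have robust risk exactly zero at some radius $\gamma$. Their Theorem~4.5 then finds a halfspace that is robust at radius $\gamma/2$. Their Remark~4.6 notes that this improves to $(1-c)\gamma$ for any constant $c>0$, so in their model the factor $1/2$ is only a convenience.

We ask how much of this survives without the added assumption. The labels still come from a halfspace, but a fraction $\tau$ of the points may now lie within distance $\gamma$ of its boundary. The natural goal is to match the target, that is, to reach robust risk $\tau+\eps$. There is no statistical obstacle, since $O(d/\eps^2)$ noiseless examples suffice even at the full radius \cite{CBM18}. Accuracy alone is also easy, since the data are linearly separable. At which radii can an \emph{efficient} learner match the target?

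The answer is that $\gamma/2$ is the threshold. At that radius, it is enough to minimize the hinge loss and then adjust the bias. At radius $0.51\gamma$ the problem is already hard, for any form of hypothesis and with no label noise. For learners that output halfspaces, the loss grows quickly with the radius. If the target is correct everywhere and robust on $99\%$ of the points, it is NP-hard to find a halfspace that is robust at radius $0.99\gamma$ on $51\%$ of them.

To see where $1/2$ comes from, suppose an attack lowers every margin of the target by $(1-c)\gamma$. The robust points keep margin at least $c\gamma$, and the others fall no lower than $-(1-c)\gamma$. If $c\ge1/2$, a majority of robust points forces a positive average margin, which convex optimization can detect. If $c<1/2$, the two kinds of points can cancel. We show that any constant gap between $c$ and $1/2$ leaves enough room to hide an advantage of $\eps$ from the first $\Omega(\log(1/\eps))$ moments of the data.

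\paragraph{Main Contributions} The following hold for every $p\in[1,\infty]$. The learner is evaluated at radius $(1-c)\gamma$, and all lower bounds use noiseless labels.
\begin{enumerate}
\item \emph{A sharp threshold.} For $c\ge1/2$, the target can be matched in time $\poly(d,1/\gamma,1/\eps)$ (Theorem~\ref{thm:upper}). For each constant $c<1/2$ it cannot, if sparse noisy parities are hard (Theorem~\ref{thm:parity}).
\item \emph{The cost of crossing it.} For each constant $c<1/2$, the statistical query complexity of matching the target is $d^{\Theta(\log(1/\eps))}$ for $\gamma=1/\poly(d)$. As $c\to0$ with $\eps=\sqrt c/4$, it is $d^{\widetilde\Theta(1/c)}$ (Theorem~\ref{thm:sq} and Proposition~\ref{prop:tight}).
\item \emph{The exact trade-off between radius and risk.} The optimal robust risk of efficient proper learners is $\min\{\tau/(2c),1/2\}$. For homogeneous halfspaces the optimal factor is $1/c$ in place of $1/(2c)$ (Theorem~\ref{thm:np}). Improper statistical query learners cannot beat $\tau/(2c)$ either, unless they use polynomially finer queries than the hinge loss requires (Theorem~\ref{thm:curve}).
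\end{enumerate}

\subsection{Related Work}

The case $\tau=0$ is the subject of \cite{MGDS20}. The closest work with $\tau>0$ is on agnostic learning. Diakonikolas, Kane and Manurangsi \cite{DKM19,DKM20} also compare a learner at radius $(1-c)\gamma$ with a benchmark at radius $\gamma$. For $p\ge2$ they give proper learners with running time exponential in $1/(c\gamma)^2$, together with hardness results; see also \cite{BS00}. An agnostic benchmark may misclassify points by a wide margin, and then even the ordinary error is hard to approximate \cite{FGKP06,GR09,Dan16}. In our model the ordinary error is easy to minimize, and the difficulty is due to robustness alone.

The sample complexity of learning with a loss in radius is studied under the name \emph{tolerance} \cite{APU23,BHKYC23}. Efficient improper robust learners for Gaussian and log-concave marginals are given in \cite{LV25,LMV26}. Our results are distribution-independent.

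We use several known tools. Rounding at a random threshold comes from \cite{KKMS08} and is applied to robustness in \cite{LMV26}. Our NP-hardness proof follows the method of folding Smooth Label Cover into a subspace \cite{KS08,GRSW12,BRS15}. Our statistical query bounds use the planted constraint distributions of \cite{FPV15} and their hypercontractive analysis. The correlation of parities with majorities \cite{KKMS08} and with conjunctions \cite{FK15} is a known source of agnostic lower bounds. Conjunctions give $d^{\Omega(\log(1/\eps))}$ in that setting, but the linear form of a conjunction of $K$ variables has margin only $O(1/K)$ times its range. Used directly, it would therefore cover only $c=O(1/\log(1/\eps))$. We reach every $c<1/2$ with the tight exponent through a construction from balanced codes.

\section{Problem Setup}

Fix $p\in[1,\infty]$ and let $q$ be its dual exponent. Examples satisfy $\norm{x}_p\le1$, and $\gamma,c,\eps\in(0,1)$. A \emph{halfspace} is a map $x\mapsto\sign(\ip{w,x}+b)$, with $\sign(0)=1$. It is \emph{homogeneous} if $b=0$. A learner is \emph{proper} if it outputs a halfspace. By duality of norms, as in \cite[Lemma~4.2]{MGDS20}, a halfspace is robustly correct on $(x,y)$ at radius $r$ if $y(\ip{w,x}+b)>r\norm{w}_q$. It is not robustly correct if the reverse strict inequality holds.

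\begin{definition}[Separable distributions]
A distribution $\cD$ is \emph{$(\gamma,\tau)$-separable} if some halfspace $h^*$, the target, has $\Risk_0(h^*;\cD)=0$ and $\Risk_\gamma(h^*;\cD)\le\tau$. A learner \emph{matches the target at radius $(1-c)\gamma$} if, given $\gamma,\tau,\eps$ and access to any such $\cD$, with probability at least $2/3$ it returns $h$ with $\Risk_{(1-c)\gamma}(h;\cD)\le\tau+\eps$.
\end{definition}

Under \emph{random classification noise}, each training label is flipped independently with probability $\eta<1/2$. We measure risk on the clean distribution $\cD$. The risk on the noisy distribution, which \cite{MGDS20} uses, is at most $\eta+(1-\eta)\Risk_r(h;\cD)$, with equality for $h=h^*$.

\begin{definition}[Statistical queries]
A \emph{statistical query (SQ) learner} with tolerance $\theta$ accesses $\cD$ only by submitting functions $\psi(x,y)\in[-1,1]$. Each answer is an arbitrary number within $\theta$ of $\E_\cD\psi$. Its \emph{complexity} is the larger of $1/\theta$ and the number of queries.
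\end{definition}

Such a learner can be simulated from noisy examples with overhead polynomial in its complexity and in $1/(1-2\eta)$ \cite{Kea98}.

\paragraph{From prediction to robust learning}
Our lower bounds start from prediction problems in which a linear function errs only by a bounded amount. Let $\cE$ be a distribution on pairs $(\xi,y)\in\R^N\times\{\pm1\}$ with $\norm{\xi}_p\le1/2$. We call $v\in\R^N$ an \emph{$(s,\mu)$-witness} for $\cE$ if
\[
y\ip{v,\xi}\ge-(1-s)\ \text{ almost surely},\qquad \Pr[y\ip{v,\xi}<s]\le\mu .
\]
We make such a problem separable by writing the label in an extra coordinate, which the adversary is just able to erase.

\begin{lem}\label{lem:pad}
Let $0<c<s<1$, $\lambda\in(0,1]$, $\Lambda\ge1$ and $\gamma=(s-c)/(2\Lambda)$. Define $\cD$ by drawing $(\xi,y)\sim\cE$ and setting $x=((1-c)\gamma y,\xi)$ with probability $\lambda$, and $x=(y,0)$ otherwise.
\begin{enumerate}
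\item[(i)] If $\cE$ has an $(s,\mu)$-witness $v$ with $\norm{v}_q\le\Lambda$, then $\cD$ is $(\gamma,\lambda\mu)$-separable with a homogeneous target.
\item[(ii)] Every classifier $h$ has $\Risk_{(1-c)\gamma}(h;\cD)\ge\lambda\Pr_\cE[h(0,\xi)\ne y]$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\gamma\le1/2$, we have $\norm{x}_p\le1$. Let $w^*=(1,\gamma v)$, so that $\norm{w^*}_q\le1+(s-c)/2$. On points of the second kind, $y\ip{w^*,x}=1>\gamma\norm{w^*}_q$. On points of the first kind,
\[
y\ip{w^*,x}=\gamma\,(1-c+y\ip{v,\xi})\ge\gamma(s-c)>0 .
\]
When $y\ip{v,\xi}\ge s$, this margin is at least $\gamma(1+s-c)>\gamma\norm{w^*}_q$. This proves (i). For (ii), the adversary moves $((1-c)\gamma y,\xi)$ to $(0,\xi)$.
\end{proof}

\section{Random Classification Noise}

This section gives the guarantee that our lower bounds will match.

\begin{theorem}\label{thm:upper}
Let $\cD$ be $(\gamma,\tau)$-separable. Under random classification noise, a halfspace $h$ with
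\[
\Risk_{(1-c)\gamma}(h;\cD)\le\frac{\tau}{2c}+\eps
\]
can be found with high probability in time $\poly(d,1/\gamma,1/c,1/\eps,1/(1-2\eta))$. If the target is homogeneous, a homogeneous halfspace with risk at most $\tau/c+\eps$ can be found in the same time. Both algorithms are SQ learners with tolerance $\Omega(c\eps\gamma d^{-1/p})$.
\end{theorem}

Taking $c=1/2$ matches the target at radius $\gamma/2$, and hence at every smaller radius. The proof uses two lemmas. The first is standard.

\begin{lem}[see, e.g., \cite{FGV17}]\label{lem:gd}
Let $\cK\subseteq\R^M$ be compact and convex with $\ell_1$-diameter at most $B$, and let $\varphi(x,y)\in[-A,A]^M$. Projected subgradient descent minimizes $\E_\cD(1-\ip{u,\varphi(x,y)})_+$ over $u\in\cK$ to within $\eps$, using $\poly(M,A,B,1/\eps)$ steps and queries of tolerance $\eps/(2AB)$.
\end{lem}

Indeed, each coordinate of a subgradient is $A$ times a statistical query. The query errors change its inner product with any $u-u'$, for $u,u'\in\cK$, by at most $\eps/2$, and the usual regret bound applies.

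\begin{lem}\label{lem:round}
Let $g$ and $m$ be known functions such that $y\,g(z)\ge m(x,y)$ whenever $\norm{z-x}_p\le r$. Using $O(1/\eps)$ queries of tolerance $\eps/8$, one can find $a\in[-1,1]$ with
\[
\Risk_r(\sign(g-a);\cD)\le\tfrac12\,\E_\cD(1-m(x,y))_++\eps/2 .
\]
\end{lem}

\begin{proof}
The classifier $\sign(g-a)$ is robustly correct on $(x,y)$ unless $ya\ge m(x,y)$. Let $J=\lceil4/\eps\rceil$ and consider the symmetric grid $\{-1+2j/J:0\le j\le J\}$. For fixed $(x,y)$, at most $1+J(1-m(x,y))_+/2$ grid points satisfy $ya\ge m(x,y)$. So the average of $\Pr[ya\ge m]$ over the grid is at most $\frac12\E(1-m)_++\eps/4$. Choosing the grid point with the smallest estimated probability loses at most another $\eps/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\cW=\{(w,b):\norm{w}_q\le1,\ |b|\le2\}$. Scale the target so that $\norm{w^*}_q=1$, and clip its bias to $[-2,2]$. If clipping occurs, every example still has margin at least $1$. For a constant target take $w^*=0$ and $b^*=\pm2$. In all cases we obtain a point of $\cW$ with
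\begin{equation}\label{eq:target}
y(\ip{w^*,x}+b^*)\ge0\ \text{ almost surely},\qquad \Pr[y(\ip{w^*,x}+b^*)<\gamma]\le\tau .
\end{equation}
So the hinge loss $H(w,b)=\E\,(1-y(\ip{w,x}+b)/\gamma)_+$ is at most $\tau$ at the target. Lemma~\ref{lem:gd}, with $A=1/\gamma$ and $B=2d^{1/p}+4$, finds $(w,b)\in\cW$ with $H(w,b)\le\tau+c\eps$. Put
\[
g(z)=\frac{\ip{w,z}+b}{c\gamma},\qquad m(x,y)=y\,g(x)-\frac{1-c}{c}.
\]
These satisfy the hypothesis of Lemma~\ref{lem:round} with $r=(1-c)\gamma$, and $\E(1-m)_+=H(w,b)/c$. That lemma gives the first claim.

For the second claim, minimize with $b=0$. Markov's inequality gives $\Pr[y\ip{w,x}\le(1-c)\gamma]\le H(w,0)/c\le\tau/c+\eps$. Noise is handled by the simulation of \cite{Kea98}.
\end{proof}

\section{Proper Learning}

We now show that both factors in Theorem~\ref{thm:upper} are optimal at every radius.

\begin{theorem}\label{thm:np}
Fix $p\in[1,\infty]$ and a rational $c\in(0,1)$. Given an explicit finite distribution $\cD$ and a radius $\gamma\ge1/\poly(d)$, the following problems are NP-hard.
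\begin{enumerate}
\item[(a)] For any rational constants $\tau\in(0,c]$ and $\eps>0$: distinguish the case that $\cD$ is $(\gamma,\tau)$-separable from the case that every halfspace $h$ has $\Risk_{(1-c)\gamma}(h;\cD)\ge\tau/(2c)-\eps$.
\item[(b)] For any constant $\eps>0$ and a suitable constant $\tau>0$: distinguish the case that $\cD$ is $(\gamma,\tau)$-separable from the case that every homogeneous halfspace $h$ has $\Risk_{(1-c)\gamma}(h;\cD)\ge(1/c-\eps)\tau$.
\end{enumerate}
In the separable case of both problems, the target is homogeneous.
\end{theorem}

\begin{cor}\label{cor:np}
Assume $\mathrm{NP}\ne\mathrm{RP}$. For rational constants $c,\tau\in(0,1)$, the infimum of the robust risks that polynomial-time proper learners can guarantee at radius $(1-c)\gamma$ is $\min\{\tau/(2c),1/2\}$. For homogeneous halfspaces, the least $\alpha$ for which $\alpha\tau+\eps$ can be guaranteed for all $\tau,\eps$ is $1/c$.
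\end{cor}

We reduce from Smooth Label Cover. An instance is a regular graph $(V,E)$ with a map $\pi_{e,u}:[R]\to[R']$ for each edge $e$ and endpoint $u$. A labeling $\ell:V\to[R]$ satisfies $e=\{u,u'\}$ if $\pi_{e,u}(\ell(u))=\pi_{e,u'}(\ell(u'))$.

\begin{lem}[\cite{GRSW12}; see {\cite[Theorem~2.1]{BRS15}}]\label{lem:slc}
For all $\zeta,\beta>0$ there are constants $R,R'$, and a constant $t$ depending only on $\zeta$, such that the following holds. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges, even when:
\begin{itemize}
\item for each vertex $u$ and labels $i\ne i'$, a random edge $e$ at $u$ has $\pi_{e,u}(i)=\pi_{e,u}(i')$ with probability at most $\beta$;
\item each fiber $\pi_{e,u}^{-1}(j)$ has at most $t$ elements;
\item for each $\nu$, any $\nu|V|$ vertices span at least $\nu^2|E|/2$ edges.
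\end{itemize}
\end{lem}

Call a random variable $Z$ \emph{$\nu$-Gaussian} if it has mean zero and gives every half-line the same probability as $\mathcal N(0,\operatorname{Var}Z)$, up to $\nu$. This includes $Z\equiv0$. The key lemma says that it is hard to tell whether some linear function is strongly skewed or all of them are nearly Gaussian. Its decoding step adapts the one in \cite{GRSW12,BRS15}.

\begin{lem}\label{lem:skew}
Fix rational $s,\nu\in(0,1)$. Given explicit finite distributions $(\cG_u)_{u\in V}$ on $\{g\in\R^N:\norm{g}_1\le1/2\}$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] There is $v$ with $\norm{v}_1\le2N^2$ such that, under every $\cG_u$, the value $\ip{v,g}$ is $s$ with probability $1-s$ and $-(1-s)$ with probability $s$.
\item[No:] For every $v\in\R^N$, the value $\ip{v,g}$ is $\nu$-Gaussian under $\cG_u$ for all but a $\nu$ fraction of $u\in V$.
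\end{description}
\end{lem}

\begin{proof}
Choose the constants in this order:
\[
a=\nu\sqrt{s(1-s)},\qquad \zeta=\frac{\nu^2a^4}{64},\qquad t=t(\zeta),\qquad L=\frac{16t^2}{a^2},\qquad \beta=\frac{\nu^2}{4L^2}.
\]
Take an instance from Lemma~\ref{lem:slc} and let $N=|V|R$. Let $W$ be the subspace of all $f=(f_u)_{u\in V}\in(\R^R)^V$ such that
\begin{equation}\label{eq:fold}
\sum_{i\in\pi_{e,u}^{-1}(j)}f_u(i)=\sum_{i\in\pi_{e,u'}^{-1}(j)}f_{u'}(i)\qquad\text{for all } e=\{u,u'\}\in E,\ j\in[R'].
\end{equation}
The orthogonal projection $\Pi$ onto $W$ is rational and computable in polynomial time. To sample from $\cG_u$, take a vector $g'$ that vanishes outside block $u$. Its entries in that block are independent, and equal $s$ with probability $1-s$ and $-(1-s)$ otherwise. Output $g=\Pi g'/(2N)$. Then $\norm{g}_1\le\sqrt{NR}/(2N)\le1/2$, and the support has size at most $2^R$.

If a labeling satisfies every edge, its indicator vector lies in $W$. Multiplying that vector by $2N$ gives the Yes case.

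Now suppose that every labeling satisfies less than a $\zeta$ fraction of the edges. Fix $v$ and put $f=\Pi v/(2N)\in W$. Under $\cG_u$ we have $\ip{v,g}=\sum_if_u(i)g'_u(i)$. Call $u$ \emph{peaked} if $\norm{f_u}_\infty>a\norm{f_u}_2$. Each $g'_u(i)$ has mean zero, variance $s(1-s)$ and third absolute moment at most $s(1-s)$. The Berry--Esseen theorem, whose constant is below $1$, shows that $\ip{v,g}$ is $\nu$-Gaussian whenever $u$ is not peaked. It remains to bound the number of peaked vertices.

Suppose that more than $\nu|V|$ vertices are peaked. For each of them let
\[
S_u=\{i:|f_u(i)|\ge a\norm{f_u}_2/(4t)\},\qquad\text{so that } |S_u|\le L .
\]
Call an edge $e$ \emph{good} if each endpoint $u$ is peaked and has $\pi_{e,u}$ injective on $S_u$. By the first and third properties in Lemma~\ref{lem:slc}, the fraction of good edges is at least $\nu^2/2-L^2\beta=\nu^2/4$.

Let $e=\{u,u'\}$ be good, with $\norm{f_u}_2\ge\norm{f_{u'}}_2$. Choose $i$ with $|f_u(i)|>a\norm{f_u}_2$ and let $j=\pi_{e,u}(i)$. The other labels in its fiber lie outside $S_u$. So the left side of \eqref{eq:fold} has absolute value at least $\frac34a\norm{f_u}_2\ge\frac34a\norm{f_{u'}}_2$. On the right side, the labels outside $S_{u'}$ contribute at most $\frac14a\norm{f_{u'}}_2$, and at most one label lies in $S_{u'}$. Hence some $i'$ with $\pi_{e,u'}(i')=j$ has $|f_{u'}(i')|\ge\frac12a\norm{f_{u'}}_2$.

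Label each peaked vertex $u$ independently and uniformly from $\{i:|f_u(i)|\ge\frac12a\norm{f_u}_2\}$, a nonempty set of size at most $4/a^2$. Each good edge is satisfied with probability at least $a^4/16$. The expected fraction of satisfied edges is then at least $\nu^2a^4/64=\zeta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Take a rational $s\in(c,1)$ close to $c$ and an instance of Lemma~\ref{lem:skew}, with $\nu$ chosen below. Put $\Lambda=2N^2$. In both parts we draw $u\in V$ uniformly, then $g\sim\cG_u$, and an independent uniform label $y$.

\emph{Part (a).} Let $\cE$ be the law of $(yg,y)$, and apply Lemma~\ref{lem:pad} with $\lambda=\tau/s$. In the Yes case $v$ is an $(s,s)$-witness, so $\cD$ is $(\gamma,\tau)$-separable.

In the No case, let $h$ be a halfspace. Write $h(0,\xi)=\sign(\ip{v,\xi}+b)$ and $Z=\ip{v,g}$. Given $u$, the error of $h(0,\cdot)$ is
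\[
\tfrac12\Pr[Z<-b]+\tfrac12\Pr[-Z\ge-b].
\]
This equals $1/2$ if $Z$ is symmetric, so it is at least $1/2-\nu$ if $Z$ is $\nu$-Gaussian. Therefore $\Risk_{(1-c)\gamma}(h;\cD)\ge(\tau/s)(1-\nu)(1/2-\nu)$. This is at least $\tau/(2c)-\eps$ when $s-c$ and $\nu$ are small.

\emph{Part (b).} Here we add points that penalize a large variance of $Z$. Fix a small rational $\kappa>0$, and let $\Delta=(s-c)/2$ and $\gamma=\Delta/(2\Lambda)$. With $\Phi$ the standard Gaussian distribution function, choose a rational $\lambda$ with $0<4\lambda\le\Phi(-2/(\Delta\sqrt\kappa))$. Put $\nu=\min\{\lambda,\kappa\}$ and $\tau=\lambda s$. Define $\cD$ by
\[
x=\begin{cases}y\cdot((1-c-\Delta)\gamma,\ g)&\text{with probability }\lambda,\\ y\cdot(2\gamma,\ g)&\text{with probability }1-\lambda.\end{cases}
\]
These points lie in the unit ball because $\gamma\le1/4$.

In the Yes case let $w^*=(1,\gamma v)$, so that $\norm{w^*}_q\le1+\Delta/2$. On points of the first kind, $y\ip{w^*,x}$ equals $\gamma(1+\Delta)$ with probability $1-s$ and $\gamma\Delta$ otherwise. On points of the second kind it is at least $\gamma(1+s)$. So $\cD$ is $(\gamma,\tau)$-separable.

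In the No case, the vector $w=0$ has risk $1/2\ge\lambda$. Scale any other $w$ so that $\norm{w}_\infty=1$, write $w=(w_0,\gamma v)$, and let $Z=\ip{v,g}$. Since $\norm{w}_q\ge1$, the halfspace fails whenever $y\ip{w,x}<(1-c)\gamma$. Since $w_0\le1$, this happens on a point of the first kind if $Z<\Delta$, and on a point of the second kind if $Z<-2$. Condition on a vertex $u$ for which $Z$ is $\nu$-Gaussian.
\begin{itemize}
\item If $\operatorname{Var}Z\le\kappa\Delta^2$, Chebyshev's inequality gives failure probability at least $\lambda(1-\kappa)$.
\item Otherwise $\Pr[Z<-2]\ge4\lambda-\nu\ge3\lambda$, and the failure probability is at least $3\lambda(1-\lambda)\ge\lambda$.
\end{itemize}
The robust risk is therefore at least $\lambda(1-\kappa)^2=\tau(1-\kappa)^2/s$. This is at least $(1/c-\eps)\tau$ when $s-c$ and $\kappa$ are small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:np}]
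Theorem~\ref{thm:upper} and the two constant halfspaces give the upper bounds. For the lower bounds, run the learner on samples from $\cD$. In each part above, the No case bounds a quantity that is at most the robust risk and can be computed exactly. These quantities are $\lambda\Pr_\cE[h(0,\xi)\ne y]$ and, for $w\ne0$, $\Pr_\cD[y\ip{w,x}<(1-c)\gamma\norm{w}_\infty]$. A better learner would thus decide an NP-hard problem with one-sided error. For $\tau>c$, use the instance for $\tau=c$.
\end{proof}

\section{Improper Learning}

The results of the previous section restrict the form of the hypothesis. We now remove that restriction and show that the threshold stays at $\gamma/2$.

\subsection{Matching the target beyond half the radius would solve sparse noisy parity}

In the problem $\mathsf{SP}(n,K)$, one receives examples $(z,y)$ with $z$ uniform on $\{\pm1\}^n$. Either $y$ is an independent uniform sign, or $y$ is $\prod_{i\in S}z_i$ flipped with probability $1/4$, for an unknown set $S$ of size $K$. The task is to decide which. For constant $K$, the best known algorithms take time $n^{\Theta(K)}$ (see \cite{Val15}), and it is a standard conjecture that time $n^{\Omega(K)}$ is necessary.

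\begin{theorem}\label{thm:parity}
Fix $p\in[1,\infty]$ and $c\in(0,1/2)$. Suppose a learner matches the target at radius $(1-c)\gamma$ from noiseless examples, and that both the learner and its hypotheses run in time $\poly(d,1/\gamma,1/\eps)$. Then $\mathsf{SP}(n,K)$ can be solved in time $2^{O(K)}n^{O(\sqrt K)}$.
\end{theorem}

The proof uses the Chebyshev approximation of a conjunction \cite{NS94}. Recall that the Chebyshev polynomial $T_r$ is bounded by $1$ on $[-1,1]$ and satisfies
\begin{equation}\label{eq:cheb}
T_r(x)\ge\tfrac12\big(x+\sqrt{x^2-1}\big)^r\qquad\text{for }x\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Let $\delta=(1/2-c)/2$ and $s=1/2-\delta>c$. By \eqref{eq:cheb}, there is $r=O(\sqrt K)$ with $T_r(1+1/K)\ge1/\delta$. Let $j(z)=\sum_{i\in S}(1-z_i)/2$ and
\[
P(z)=\frac{T_r\big(1+(1-j(z))/K\big)}{T_r(1+1/K)}-\frac12 .
\]
Then $P(z)=1/2$ if $j(z)=0$, and $P(z)\in[-(1-s),-s]$ otherwise. So $yP(z)\ge-(1-s)$ always, and $yP(z)\ge s$ exactly when $y=\sign P(z)$. In the parity case this event has probability
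\[
\Pr[y=-1]+\Pr[j(z)=0]\cdot\big(\tfrac34-\tfrac14\big)=\tfrac12+2^{-K-1}.
\]

Let $\xi(z)$ list the $N\le(n+1)^r$ multilinear monomials of degree at most $r$, each divided by $2N$. The function $P$ has degree at most $r$, depends on $K$ variables and is bounded by $1$. Hence $P(z)=\ip{v,\xi(z)}$ for some $v$ with $\norm{v}_1\le\Lambda:=2N\cdot2^K$. In the parity case, $v$ is an $(s,\tau)$-witness with $\tau=1/2-2^{-K-1}$.

Transform the examples as in Lemma~\ref{lem:pad} with $\lambda=1$, which requires no knowledge of $S$. Run the learner with $\eps=2^{-K-2}$, stopping it and its hypothesis at their time bounds. In the parity case, with probability at least $2/3$, the predictor $z\mapsto h(0,\xi(z))$ has error at most $1/2-2^{-K-2}$. In the other case every predictor has error $1/2$. A test on $O(4^K)$ fresh examples separates the two. Finally, $d$, $1/\gamma$ and $1/\eps$ are all at most $2^{O(K)}n^{O(\sqrt K)}$.
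\end{proof}

\subsection{Statistical query learners need quasi-polynomial precision beyond half the radius}

For SQ learners we obtain unconditional bounds with the right exponents.

\begin{theorem}\label{thm:sq}
Fix $p\in[1,\infty]$. In each setting below, for all large $d$, there are $\gamma\ge d^{-3}$ and $\tau$ such that every SQ learner that matches the target at radius $(1-c)\gamma$ makes more than $2^{d^\kappa}$ queries or has tolerance below the stated bound.
\begin{enumerate}
\item[(a)] Let $c\in(0,1/2)$ and $\lambda\in(0,1]$ be constants, let $\kappa=\kappa(c,\lambda)>0$ be small enough, and let $2^{-\kappa\sqrt d}\le\eps\le\kappa$. The bound is $d^{-\kappa\log(1/\eps)}$, and one can take $\tau\le\lambda/2$.
\item[(b)] Let $\kappa>0$ be a small absolute constant, $d^{-1/2}\le c\le\kappa$ and $\eps\le\sqrt c/4$. The bound is $d^{-\kappa/c}$.
\end{enumerate}
\end{theorem}

For $\eps=1/d$, the complexity thus jumps from $\poly(d)$ at radius $\gamma/2$ to $d^{\Omega(\log d)}$ at radius $0.51\gamma$. The appendix shows that the exponent in (a) is optimal up to a constant factor. At $\eps=\sqrt c/4$, the exponent in (b) is optimal up to a factor $O(\log(1/c))$.

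The same method extends the whole trade-off of Theorem~\ref{thm:np}(a) to improper learners of limited precision.

\begin{theorem}\label{thm:curve}
Fix $p\in[1,\infty]$, $c,\eps,\kappa\in(0,1)$ and $\tau\in(0,c]$. For all large $d$ there is $\gamma=\Theta(d^{-1/q})$ such that the following holds. Every SQ learner that reaches $\Risk_{(1-c)\gamma}(h;\cD)\le\tau/(2c)-\eps$ with probability $2/3$ on all $(\gamma,\tau)$-separable distributions makes $2^{d^{\Omega(1)}}$ queries or has tolerance below $d^{-3/2+\kappa}$.
\end{theorem}

For this value of $\gamma$, the learner of Theorem~\ref{thm:upper} reaches $\tau/(2c)+\eps$ with tolerance $\Omega(1/d)$.

Both theorems come from hiding a small gadget in high dimension. We write $\chi_A(z)=\prod_{j\in A}z_j$.

\begin{definition}
A \emph{$(K,k,s,\mu)$-gadget} consists of distributions $Q_{+1},Q_{-1}$ on $\{\pm1\}^K$ and a function $P(z)=\beta_0+\beta_1\sum_jz_j$ with $|\beta_0|,|\beta_1|\le1$, such that:
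\begin{itemize}
\item $\E_{Q_y}\chi_A=0$ for both labels $y$ and all $A$ with $0<|A|<k$;
\item for uniform $y$ and $z\sim Q_y$, we have $yP(z)\ge-(1-s)$ almost surely and $\Pr[yP(z)<s]\le\mu$.
\end{itemize}
\end{definition}

\begin{lem}\label{lem:plant}
Suppose there is a $(K,k,s,\mu)$-gadget with $c<s<1$, and let $\lambda,\theta\in(0,1]$. Put
\[
n=\Big\lfloor\frac{d-2}{K}\Big\rfloor,\qquad \gamma=\frac{s-c}{8Kd^{1/q}},\qquad T=(\theta^2n^k)^{1/K},
\]
and assume $T\ge40$. Consider an SQ learner with tolerance at least $\theta$ that makes at most $2^{T/8}$ queries. Then there are a $(\gamma,\lambda\mu)$-separable $\cD$ in dimension $d$ and a valid oracle for which, with probability at least $3/4$, the output $h$ has $\Risk_{(1-c)\gamma}(h;\cD)\ge\lambda(1/2-\theta)$.
\end{lem}

\begin{proof}
We use the planting of \cite{FPV15}. For $\sigma\in\{\pm1\}^{K\times n}$, define $\cE_\sigma$ as follows. Draw a uniform $y$, then $z\sim Q_y$, and an independent uniform $i\in[n]^K$. Put $b_j=z_j\sigma_{j,i_j}$ and
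\[
\xi=\frac1{4K}\Big(1,\ \sum_{j=1}^Kb_je_{j,i_j}\Big),
\]
where the $e_{j,l}$ are the standard basis vectors of $\R^{K\times n}$. Pad $\xi$ with zeros to dimension $d-1$. Then $\norm{\xi}_1\le1/2$. The vector $v=4K(\beta_0,\beta_1\sigma)$ has $\ip{v,\xi}=P(z)$ and $\norm{v}_q\le4Kd^{1/q}$. So Lemma~\ref{lem:pad} gives a $(\gamma,\lambda\mu)$-separable distribution $\cD_\sigma$. Averaging over the coin in that lemma turns a query to $\cD_\sigma$ into a query $\psi(y,i,b)\in[-1,1]$ to $\cE_\sigma$.

Let $\cE_0$ be the distribution in which $(y,i,b)$ is uniform. The density of $\cE_\sigma$ with respect to $\cE_0$ is $\sum_A(\E_{Q_y}\chi_A)\,\chi_A(b)\prod_{j\in A}\sigma_{j,i_j}$. Write $\widehat\psi_{y,i}(A)=\E_b[\psi(y,i,b)\chi_A(b)]$ for uniform $b$. Then
\[
\Delta(\sigma):=\E_{\cE_\sigma}\psi-\E_{\cE_0}\psi=\sum_{|A|\ge k}\ \sum_{i_A\in[n]^A}n^{-|A|}\,C_{A,i_A}\prod_{j\in A}\sigma_{j,i_j},
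\]
where $C_{A,i_A}=\E_{y,i}\big[(\E_{Q_y}\chi_A)\,\widehat\psi_{y,i}(A)\mid i_A\big]$. Different pairs $(A,i_A)$ give different monomials in $\sigma$. For uniform $\sigma$, Jensen's inequality and Parseval's identity give
\[
\E_\sigma\Delta^2=\sum_{|A|\ge k}n^{-|A|}\,\E_{i_A}C_{A,i_A}^2\le n^{-k}\,\E_{y,i}\sum_A\widehat\psi_{y,i}(A)^2\le n^{-k}.
\]
A nonzero polynomial $f$ of degree at most $K$ in uniform signs satisfies $\Pr[|f|\ge u\norm{f}_2]\le\exp(-Ku^{2/K}/(2e))$ for all $u\ge(2e)^{K/2}$ \cite[Theorem~9.23]{OD14}. Taking $u=\theta n^{k/2}$ yields
\[
\Pr_\sigma[|\Delta(\sigma)|>\theta]\le e^{-T/(2e)} .
\]

Fix the learner's coins and answer every query by its mean under $\cE_0$. This determines the queries and the output $h$ independently of $\sigma$. Add one more query, the indicator of $h(0,\xi)\ne y$, whose mean under $\cE_0$ is $1/2$. Since $(2^{T/8}+1)e^{-T/(2e)}\le1/4$, for at least $3/4$ of all $\sigma$ each of these queries has $|\Delta(\sigma)|\le\theta$.

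Let the oracle for $\cD_\sigma$ return the mean under $\cE_0$ when that answer is valid, and the true mean otherwise. For each $\sigma$ above the learner outputs $h$, and $h(0,\cdot)$ has error at least $1/2-\theta$ on $\cE_\sigma$. Lemma~\ref{lem:pad}(ii) bounds its robust risk. Averaging over the coins gives a single $\sigma$ with the required failure probability.
\end{proof}

The main gadget must have $s$ close to $1/2$, so we keep $|P|$ nearly constant. We use a linear code whose nonzero words are all nearly balanced. The zero word is then a rare outlier that a linear function detects, while a large dual distance hides it from all low moments.

\begin{lem}\label{lem:code}
Fix $\delta\in(0,1/2)$. For all large $t$ there is a $(K,k,\frac12-\delta,\frac12-2^{-t-1})$-gadget with $K=\Theta(t)$ and $k=\Theta(t)$. The implied constants depend only on $\delta$.
\end{lem}

\begin{proof}
Let $K=\lceil4t/\delta^2\rceil$ and $k=\lfloor\kappa_0t\rfloor$. Here $\kappa_0=\kappa_0(\delta)>0$ is small enough that $(eK/k)^k\le2^{t/2}$ for all large $t$. Choose independent uniform pairs $(g_j,f_j)\in\F_2^t\times\F_2$ for $j\in[K]$. For $(a,a_0)\in\F_2^t\times\F_2$ define
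\[
z_j(a,a_0)=(-1)^{\ip{g_j,a}+f_ja_0}.
\]
We require two properties:
\begin{enumerate}
\item $\big|\frac1K\sum_jz_j(a,a_0)\big|\le\delta$ for all $(a,a_0)\ne(0,0)$;
\item $\sum_{j\in A}g_j\ne0$ for all $A$ with $0<|A|<k$.
\end{enumerate}
For fixed $(a,a_0)\ne(0,0)$, the signs $z_j(a,a_0)$ are independent and uniform. By Hoeffding's inequality, the first property fails with probability at most $2^{t+1}\cdot2e^{-2t}$. The second fails with probability at most $(eK/k)^k2^{-t}\le2^{-t/2}$. For large $t$ we can therefore fix a choice that has both.

For uniform $a$, let $Q_{+1}$ be the law of $z(a,0)$ and $Q_{-1}$ the law of $z(a,1)$. The second property gives $\E_{Q_y}\chi_A=0$ for $0<|A|<k$. Put $P(z)=\frac1K\sum_jz_j-\frac12$ and $s=\frac12-\delta$. Then $P=1/2$ at $(a,a_0)=(0,0)$, and $P\in[-(1-s),-s]$ at all other pairs. If $y=-1$, then $yP\ge s$ always. If $y=+1$, then $yP\ge-(1-s)$ always, and $yP\ge s$ with probability $2^{-t}$. Hence $\Pr[yP<s]=\frac12-2^{-t-1}$.
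\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
\emph{Part (a).} Use Lemma~\ref{lem:code} with $\delta=(1/2-c)/2$ and $t=\lfloor\log_2(\lambda/\eps)\rfloor-2$. Then $s>c$, and $\tau:=\lambda\mu\le\lambda/2-2\eps$. When $\kappa$ is small, $t$ is large enough for that lemma and $K\le\sqrt d/2$. So in Lemma~\ref{lem:plant} we have $n\ge\sqrt d$ and $\gamma\ge d^{-3}$. Take
\[
\theta=n^{-k/4}=d^{-\Omega(\log(1/\eps))},\qquad\text{which gives}\qquad T=n^{k/(2K)}=d^{\Omega(1)} .
\]
For large $d$ we have $\theta<\eps$. A learner with tolerance at least $\theta$ and at most $2^{T/8}$ queries then has risk at least $\lambda/2-\theta>\tau+\eps$ with probability at least $3/4$.

\emph{Part (b).} We use the correlation of majority with parity, as in \cite{KKMS08}. Let $K$ be the largest odd integer with $K+1\le1/(2c)$. Put $s=1/(K+1)\ge2c$ and $P(z)=s\sum_jz_j$, so that $s\le|P|\le1-s$ everywhere. For uniform $z$,
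\[
\big|\E[\sign(P(z))\,\chi_{[K]}(z)]\big|=2^{-(K-1)}\binom{K-1}{(K-1)/2}\ge\frac1{\sqrt{2K}}\ge\sqrt c .
\]
Let $\omega$ be the sign of this expectation, and let $Q_y$ be uniform on $\{z:\chi_{[K]}(z)=\omega y\}$. This is a $(K,K,s,\tau)$-gadget with $\tau=(1-\sqrt c)/2$.

Apply Lemma~\ref{lem:plant} with $\lambda=1$ and $\theta=n^{-K/4}$. Again $n\ge\sqrt d$ and $\gamma\ge d^{-3}$. We have $T=\sqrt n$ and $\theta=d^{-\Omega(1/c)}<\sqrt c/4$. The risk is at least $1/2-\theta>\tau+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Choose odd integers $a,b\ge3$ such that $s=a/(a+b)$ exceeds $c$ and $\tau/(2s)>\tau/(2c)-\eps/2$. Let $K=ab$. With probability $1-s$, draw $z\in\{\pm1\}^K$ uniformly subject to $\sum_jz_j=a$. Otherwise draw it uniformly subject to $\sum_jz_j=-b$. Both sums are possible because $a$, $b$ and $K$ are odd. Then
\[
\E\sum_jz_j=0,\qquad \E\Big(\sum_jz_j\Big)^2=\frac{a^2b+ab^2}{a+b}=K .
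\]
The coordinates are exchangeable, so $\E z_j=0$ and $\E z_jz_{j'}=0$ for $j\ne j'$. Let $Q_y$ be the law of $yz$, and let $P(z)=\sum_jz_j/(a+b)$. Under $Q_y$, the value $yP$ is $s$ with probability $1-s$ and $-(1-s)$ otherwise. So this is a $(K,3,s,s)$-gadget.

Apply Lemma~\ref{lem:plant} with $\lambda=\tau/s$ and $\theta=d^{-3/2+\kappa}$. Since $K$ is constant, $\gamma=\Theta(d^{-1/q})$ and $T=\Theta(d^{2\kappa/K})$. For large $d$, the risk is at least $(\tau/s)(1/2-\theta)>\tau/(2c)-\eps$.
\end{proof}

\section{Conclusion}

The guarantee of \cite{MGDS20} at radius $\gamma/2$ can be strengthened in two ways. The radius can be raised towards $\gamma$, or the target can be allowed a nonzero robust risk that the learner must match. Our lower bounds show that an efficient learner cannot have both, and they determine the exact price for proper learners.

Two quantitative questions remain open. When $c$ and $\eps\le\sqrt c/4$ both vary, we do not know whether the SQ exponent behaves like the sum of $1/c$ and $\log(1/\eps)$ or like their product. We also do not know whether the tight exponent $\log(1/\eps)$ holds for all algorithms under a standard hardness assumption.

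\appendix
\section{Appendix: Tightness of the Statistical Query Bounds}

We check here that the exponents in Theorem~\ref{thm:sq} cannot be raised by more than the factors stated after it. The bound counts queries and tolerance only. It replaces the linear function in Theorem~\ref{thm:upper} by a polynomial approximation of the sign, a familiar step in agnostic learning \cite{KKMS08,BS12}.

\begin{prop}\label{prop:tight}
The SQ complexity of matching the target at radius $(1-c)\gamma$ is at most $(2d/\gamma)^{O(k)}$, where $k=c^{-1}\log(2/(c\eps))$.
\end{prop}

\begin{proof}
Let $G(u)=T_j(1+c^2-u^2)$. Then $|G|\le1$ on $[c,1]$. By \eqref{eq:cheb}, $G\ge\frac12(1+c)^j\ge2^{cj-1}$ on $[0,c/2]$. So $I:=\int_0^cG^2\ge1/\eps$ for some $j=O(k)$. The polynomial $F(u)=I^{-1}\int_0^uG^2$ is odd and nondecreasing, with $F(c)=1$ and $F(1)\le1+\eps$. It has degree $O(k)$ and coefficients bounded by $2^{O(k)}$.

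For a probability measure $\Gamma$ on the set $\cW$ from the proof of Theorem~\ref{thm:upper}, define
\[
g_\Gamma(z)=\E_{(w,b)\sim\Gamma}\,F\Big(\frac{\ip{w,z}+b}{\gamma}\Big),\qquad
m_\Gamma(x,y)=\E_{(w,b)\sim\Gamma}\,F\Big(\frac{y(\ip{w,x}+b)}{\gamma}-(1-c)\Big).
\]
Since $F$ is odd and nondecreasing, $y\,g_\Gamma(z)\ge m_\Gamma(x,y)$ whenever $\norm{z-x}_p\le(1-c)\gamma$. Suppose $\Gamma$ is the point mass at the target. By \eqref{eq:target}, $m_\Gamma\ge-1-\eps$ almost surely, and $m_\Gamma\ge1$ with probability at least $1-\tau$. So $\frac12\E(1-m_\Gamma)_+\le\tau+\eps/2$.

The function $m_\Gamma(x,y)$ is linear in the vector of moments of $\Gamma$ of order at most $\deg F$, and these vectors form a compact convex set. Its dimension, its diameter and the coefficients of the linear function are all at most $(2d/\gamma)^{O(k)}$, as is $1/\eps$. Lemma~\ref{lem:gd} therefore finds $\Gamma$ with $\frac12\E(1-m_\Gamma)_+\le\tau+\eps$ within the stated complexity. Lemma~\ref{lem:round} gives robust risk at most $\tau+3\eps/2$, and rescaling $\eps$ completes the proof.
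\end{proof}

\end{document}
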